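# The Four Sample Complexities of Constrained ω-Regular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An ω-regular specification consists of an objective and finitely many probabilistic constraints on the infinite runs of a Markov decision process (MDP). We determine the minimax generative-model sample complexity of every such specification, up to logarithmic factors. Exactly four rates per state-action pair occur:
$$0,\qquad \frac1{\epsilon^2},\qquad \frac1p+\frac T{\epsilon^2},\qquad \frac{|S|^2}{p\,\epsilon^2}+\frac T{\epsilon^2}.$$
Here $p$ is a lower bound on the non-zero transition probabilities inside end components, and $T$ bounds the expected number of actions taken outside them. The last two rates are separated by a decidable two-state pattern in the automaton, which we call a *race*. Reachability, sequencing and all fairness conditions are race-free, and are no harder than recurrence. Safety, until and response contain races. We also exhibit two race-free properties that form a race when one constrains the other. Constraints can therefore raise the minimax rate even when they may be violated by $\epsilon$.

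## 1 Introduction

Linear temporal logic (LTL) and ω-regular languages are standard ways of describing infinite-horizon tasks in reinforcement learning (RL). Someone who writes such a specification would like to know how much data it will cost. Yang, Littman and Carbin (2022) gave a qualitative answer: without assumptions on the MDP, an LTL objective is learnable only if a bounded prefix of the run decides it. For recurrence, Wagner, Witzman and Ong (2025) gave a quantitative one. A recurrence objective with a recurrence constraint needs $\tilde\Theta(1/p+B/\epsilon^2)$ samples per state-action pair, where $B$ bounds the transient time.

In their rate, $1/p$ is not multiplied by $1/\epsilon^2$. The learner must *see* each transition inside an end component, but need not *estimate* it. They leave ω-regular objectives and multiple constraints open. The product construction does not settle these cases, since an automaton can turn recurrent behaviour of the MDP into a very long transient of the product.

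We characterise the specifications that can be learned at the recurrence rate, and determine the rate of all others (Table 1). We measure transience by the *exit count* $T\le B$, which counts only actions outside end components. The parameters $p$ and $T$ then describe complementary parts of the MDP.

| Specification | Examples | Samples per pair |
|---|---|---|
| trivial | true | $0$ |
| finitary, non-trivial | $a\wedge\bigcirc b$ | $\tilde\Theta(1/\epsilon^2)$ |
| race-free, non-finitary | $\Diamond a$, $\Diamond(a\wedge\Diamond b)$, $\Box\Diamond a$, $\Diamond\Box a$, parity conditions | $\tilde\Theta(1/p+T/\epsilon^2)$ |
| contains a race | $\Box a$, $a\,\mathsf U\,b$, $\Box(a\to\Diamond b)$ | $\tilde\Theta(n^2/(p\epsilon^2)+T/\epsilon^2)$ |

*Table 1: Minimax rates over MDPs with at most $n$ states (Theorem 2).*

**Contributions.** First, we prove a structure theorem: for a race-free specification, the numerical transition probabilities of an end component stop mattering after boundedly many steps inside it. Second, we give a learner that attains the rates of Table 1 with any number of constraints. Third, we prove a matching lower bound for each individual specification, against adaptive sampling and history-based policies.

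**Related Work.** The closest results are those of Wagner et al. (2025) and Yang et al. (2022); see also Alur et al. (2022). Fu and Topcu (2014), Voloshin et al. (2022) and Perez et al. (2024) give upper bounds for LTL or ω-regular objectives under structural assumptions, without determining the rate of a given specification. Palasamudram et al. (2026) study asymptotic guarantees. For rewards, near-optimal rates are known without constraints (Azar et al. 2013; Zurek and Chen 2024) and with them (Vaswani et al. 2022; Wei et al. 2025). For rewards and for recurrence, a constraint with $\epsilon$ slack leaves the rate unchanged.

Several of our tools are borrowed. Relative perturbation bounds appear in Solan (2003) and Chatterjee (2012), and Bazille et al. (2020) use them to learn Markov chains. Section 4 combines the leave-one-out argument of Agarwal et al. (2020), the total-variance argument of Azar et al. (2013), and the batch estimators of Cassel et al. (2024) and Cassel and Rosenberg (2026).

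## 2 Background

An MDP $\mathcal M=(S,A,\mathrm{Act},\nu,P,\ell)$ has finite state and action sets, non-empty sets $\mathrm{Act}(s)$ of enabled actions, an initial distribution $\nu$, a kernel $P$, and a labelling $\ell:S\times A\times S\to\Sigma$. The labels along a run form its *trace*. Policies may be randomised and history-based, which includes mixtures. Vector inequalities are coordinatewise.

**Generative Models.** The learner knows everything except $P$. Querying a pair $(s,a)$ returns a fresh sample from $P(\cdot\mid s,a)$.

**End Components.** An *end component* (EC) is a non-empty set of state-action pairs whose positive-probability transitions stay among its states and connect them strongly. Maximal ECs are called MECs. A pair is *internal* if it belongs to an EC, and is an *exit* otherwise. The positive-probability transitions of internal pairs are also called internal, and $p_{\mathcal M}$ is the least of their probabilities.

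We use two standard facts. Under any policy, the transitions taken infinitely often are almost surely exactly those of an EC (de Alfaro 1997). For non-negative rewards, some deterministic stationary policy maximises the expected total reward from all states (Puterman 1994, Ch. 7).

**Exit Count.** Let $W(s)$ be the maximal expected number of exits taken from $s$, and put $T_{\mathcal M}:=\max_sW(s)$. The *transient time* $B_{\mathcal M}$ of Zurek and Chen (2024) is the largest expected time that a deterministic stationary policy spends in its transient states. Such a policy takes exits only in transient states, so $T_{\mathcal M}\le B_{\mathcal M}<\infty$. Moreover,
$$W\text{ is constant on each MEC},\qquad W(s)\ge1+\sum_{s'}P(s'\mid s,a)W(s')\ \text{ for each exit }(s,a).\tag{1}$$

## 3 Constrained ω-Regular Problems

A *specification* is a tuple $\mathcal L=(L_0,\dots,L_k)$ of ω-regular languages over $\Sigma$, with $k\ge0$. The *payoff* $g(w)\in\{0,1\}^{k+1}$ records which languages contain $w$. Let $J(\pi)$ be the expected payoff of the trace under $\pi$.

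Fix a deterministic automaton with state set $Q$, all reachable from $q_{\rm in}$, such that $g(w)$ is determined by the transitions used infinitely often. Write $qu$ for the state reached from $q$ on $u$, and $g_q$ for the payoff from $q$. Thus $g_q(uw)=g_{qu}(w)$.

For a distribution $\mu$ on $\Sigma^\omega$, let $g_q(\mu)$ be the expected payoff. The tuple $(g_q(w))_{q\in Q}$ divides words into finitely many ω-regular classes. Each contains a *lasso*, that is, a word $w_1w_2^\omega$. So $\mu$ can always be replaced by a finitely supported distribution on lassos. A *weight* is a probability vector $\lambda\in\mathbb R^{k+1}$.

**Problem Statement.** Given thresholds $\vartheta_1,\dots,\vartheta_k$, the problem is
$$\max_\pi J_0(\pi)\quad\text{s.t.}\quad J_i(\pi)\ge\vartheta_i\quad(1\le i\le k).$$
A policy is *$\epsilon$-optimal* if it meets each constraint up to $\epsilon$ and no feasible policy beats its objective by more than $\epsilon$.

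Consider the feasible instances with $|S|\le n$, $|A|\le m$, $p_{\mathcal M}\ge p$ and $T_{\mathcal M}\le T$. Let $N_{\mathcal L}$ be the infimum of all $N$ such that some algorithm, on each of these instances, makes at most $Nnm$ queries in expectation and returns an $\epsilon$-optimal policy with probability at least $3/4$.

**Classes of Specifications.** A specification is *trivial* if $g$ is constant, and *finitary* if $g$ depends only on a prefix of bounded length. The latter holds exactly when $g_q$ is constant for every $q$ on a cycle, and then $|Q|$ letters suffice.

**Definition 1 (Race).** A *slip* consists of states $q,q'$ and non-empty words $v,f$ with
$$qv=q,\qquad qf=q',\qquad q'v=q'f=q'.$$
It is a *race* if, for some weight $\lambda$ and distribution $\mu$,
$$\lambda\cdot g_q(\mu)>\max\big\{\lambda\cdot g_{q'}(\mu),\ \lambda\cdot g_{q'}((vf)^\omega)\big\}.\tag{2}$$

Picture an agent waiting in an EC that emits $v$ and $f$, hoping for a chance to leave with continuation $\mu$. Inequality (2) says that it must leave before the first $f$. Afterwards, neither leaving nor staying forever repairs the loss. Finitary specifications are race-free, since the three payoffs in (2) then coincide.

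**Theorem 2 (Four Rates).** *For every specification $\mathcal L$ there is a constant $C$ such that, for all $n,T\ge C$, $m\ge2$, $0<p\le1/4$ and $0<\epsilon\le1/C$,*
$$N_{\mathcal L}=\begin{cases}0&\text{if $\mathcal L$ is trivial,}\\ \tilde\Theta(1/\epsilon^2)&\text{if $\mathcal L$ is finitary and non-trivial,}\\ \tilde\Theta(1/p+T/\epsilon^2)&\text{if $\mathcal L$ is race-free and non-finitary,}\\ \tilde\Theta\big(n^2/(p\epsilon^2)+T/\epsilon^2\big)&\text{if $\mathcal L$ contains a race.}\end{cases}$$

The notation hides logarithms and constants depending on $\mathcal L$. Since the rates differ, race-freeness does not depend on the choice of automaton.

In the following examples, letters are sets of atomic propositions.

**Example 3.** Call $L$ *insertion-closed* if $uw\in L$ implies $ufw\in L$ for all finite words $u,f$. Any tuple of such languages is race-free, because $g_q\le g_{q'}$ in every slip. This covers $\Diamond a$, $\Diamond(a\wedge\Diamond b)$, all prefix-independent properties, and their unions and intersections. Constrained recurrence is a special case.

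**Example 4.** The following objectives have races in their usual automata.

- For $\Box a$, take $v=\{a\}$, $f=\emptyset$ and the continuation $\{a\}^\omega$.
- For $a\,\mathsf U\,b$, take $v=\{a\}$, $f=\emptyset$ and the continuation $\{b\}^\omega$.
- For $\Box(a\to\Diamond b)$, take $v=\emptyset$, $f=\{a\}$ and the continuation $\emptyset^\omega$.

**Example 5 (Constraints Can Raise the Rate).** Let $L_0$ be $\Diamond a\to\Box\Diamond a$: a site that is serviced once must be serviced forever. Its automaton records whether $a$ has occurred. In a slip with $q\ne q'$, the word $f$ contains $a$, so $(vf)^\omega$ is accepted. Hence $L_0$ is race-free, as is $L_1=\Box\Diamond b$.

For the pair $(L_0,L_1)$, take $v=\emptyset$, $f=\{a\}$ and the continuation $\{b\}^\omega$. The three payoffs in (2) are $(1,1)$, $(0,1)$ and $(1,0)$, so $\lambda=(\frac12,\frac12)$ gives a race.

**Proposition 6.** *Race-freeness is decidable. For one objective given by a deterministic parity automaton, it is decidable in polynomial time.*

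## 4 Warm-Up: Stopping Problems

A *stopping MDP* is a finite MDP with additional *stop actions*, each ending the run with a known payoff in $[0,1]^{k+1}$. Every state has a stop action of payoff $0$, and runs that never stop earn $0$. The other pairs are either *known* or *unknown* to the learner. The MDP has *horizon* $H\ge1$ if every policy, from every state, uses unknown pairs at most $H$ times in expectation. Known pairs may be used arbitrarily often.

A policy is *proper* if it is deterministic, stationary, and stops almost surely from every state. Every weight has an optimal proper policy: take an optimal deterministic stationary policy, and stop wherever it would never stop. For both kinds of MDP we write $V_\lambda:=\sup_\pi\lambda\cdot J(\pi)$.

From now on, $\tilde O$ hides factors polynomial in $|Q|$ and $k$, and polylogarithmic in the problem size, the horizon, $1/\epsilon$ and $1/\delta$.

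**Proposition 7.** *From $\tilde O(H/\epsilon^2)$ samples per unknown pair, one can compute finitely many proper policies $\pi^j$ and vectors $\hat J^j$ such that, with probability at least $1-\delta$,*
$$\hat J^j\le J(\pi^j)\ \text{ for all }j,\qquad \max_j\lambda\cdot\hat J^j\ge V_\lambda-\epsilon\ \text{ for all weights }\lambda.$$

## 5 Reducing ω-Regular Problems to Stopping Problems

**Definition 8.** A stopping MDP $\mathcal N$ is an *$\epsilon$-surrogate* of $\mathcal M$ if:

1. $V^{\mathcal N}_\lambda\ge V^{\mathcal M}_\lambda-\epsilon$ for every weight $\lambda$;
2. every proper policy $\pi$ of $\mathcal N$ has a *lift* $\pi_{\rm lift}$ with $J^{\mathcal M}(\pi_{\rm lift})\ge J^{\mathcal N}(\pi)-\epsilon\mathbf 1$.

All lifts below can be built from the set of internal transitions alone.

**The Product.** The product of $\mathcal M$ and the automaton has states $(s,q)$. We call its pairs and transitions internal or exits according to their status *in $\mathcal M$*. An EC $E$ of the product projects to an EC of $\mathcal M$, so it uses only internal pairs. *Committing* to $E$ means playing its actions uniformly at random forever. This almost surely yields a fixed payoff $g(E)$.

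Let $V_\lambda(s,q)$ be the optimal expectation of $\lambda\cdot g_q$ from $s$. Form a stopping MDP $\mathcal P$ from the product by adding, for each EC $E$, a stop action of payoff $g(E)$ at each state of $E$. The following is standard (see Baier and Katoen 2008; Etessami et al. 2008).

**Lemma 9.** *$V_\lambda(\cdot)$ is the value function of $\mathcal P$ for the weight $\lambda$. In particular, it is attained.*

**Finitary Specifications.** Unroll the product for $|Q|$ steps, and then stop with the payoff already determined. With all pairs unknown, this is a $0$-surrogate of horizon $|Q|$.

**Arbitrary Specifications.** Relative estimates of the internal probabilities always suffice.

**Lemma 10.** *Let $\hat P$ have the same support as $P$ on internal pairs, with $|\log(\hat P/P)|\le\epsilon/(4|S||Q|)$ on that support. In $\mathcal P$, give the internal pairs the probabilities $\hat P$ and declare them known. The result is an $\epsilon$-surrogate of horizon $\max\{1,T_{\mathcal M}\}$.*

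**Race-Free Specifications.** The internal transitions of the product form a graph on the states $(s,q)$ with $s$ in a MEC. Its bottom strongly connected components are ECs, which we call *basins*. Playing internal actions uniformly leads almost surely into a basin, and then to all of its states. Which basin is entered depends on the transition probabilities. We show that, without races, it makes no difference.

Put $K:=|Q|^2$. A product state is *settled* if it is the end of an internal path of length $K$. The *basins of $x$* are those reachable from $x$ by internal paths. States $(s,q)$ and $(s,\bar q)$ are *equivalent* if $g_q=g_{\bar q}$.

**Theorem 11 (Structure of Race-Free Products).** *Let $\mathcal L$ be race-free and let $x$ be settled.*

1. *All basins of $x$ have the same payoff $c(x)$.*
2. *For every weight, $V_\lambda$ is constant on the states internally reachable from $x$.*
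3. *Suppose $y=(s,q)$ lies in a basin of $x$, and $g_q(w)\not\le c(x)$ for some $w$. Then every basin of $x$ contains a state equivalent to $y$.*

Thus every basin state that could improve on $c(x)$ is reached almost surely, up to equivalence. We may replace the wait for it by a single jump.

Define a stopping MDP $\mathcal N$ with two kinds of states. The first are pairs $(x,i)$, where $0\le i\le K$ and $x$ ends an internal path of length $i$. The second are copies $(y,\star)$ of product states. The counter starts at $0$, and the actions are as follows.

- At $(x,i)$ with $i<K$, all product actions are available and unknown. Internal actions increment the counter, and exits reset it to $0$.
- At $(x,K)$, one may stop with payoff $c(x)$. One may also make a known deterministic *jump* to $(y,\star)$, provided every basin of $x$ contains a state equivalent to $y$.
- At $(y,\star)$, one may use a stop action of $\mathcal P$ at $y$. One may also take an exit, which is unknown and resets the counter to $0$.

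**Lemma 12.** *If $\mathcal L$ is race-free, then $\mathcal N$ is a $0$-surrogate of horizon $(K+1)(T_{\mathcal M}+1)$.*

## 6 Generative-Model Reinforcement Learning for ω-Regular Specifications

Assume $|S|\le n$, $|A|\le m$, $p_{\mathcal M}\ge p$ and $\max\{1,T_{\mathcal M}\}\le T$.

**Recovering Internal Transitions.** Wagner et al. (2025, Lemma 10) recover MECs using the transient time. The exit count is enough.

**Lemma 13.** *Draw at least $\max\{1/p,T\}\log(2n^2m/\delta)$ samples per pair. With probability at least $1-\delta$, the empirical MDP has the same internal transitions as $\mathcal M$.*

**The Algorithm.** Each step uses fresh samples.

1. Unless $\mathcal L$ is finitary, recover the internal transitions.
2. Build the surrogate of Section 5 for the class of $\mathcal L$. If $\mathcal L$ has a race, take empirical frequencies for $\hat P$.
3. Apply Proposition 7 to the surrogate.
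4. Find a convex combination $\sum_j\alpha_j\hat J^j$ that maximises coordinate $0$, subject to each coordinate $i\ge1$ being at least $\vartheta_i-2\epsilon$.
5. Return the mixture $\sum_j\alpha_j\pi^j_{\rm lift}$.

**Theorem 14 (Upper Bounds).** *On a feasible instance, the algorithm returns a $3\epsilon$-optimal policy with probability at least $1-3\delta$. The number of samples per pair is $\tilde O(1/\epsilon^2)$ for finitary $\mathcal L$, is $\tilde O(1/p+T/\epsilon^2)$ for race-free $\mathcal L$, and is $\tilde O(n^2/(p\epsilon^2)+T/\epsilon^2)$ in general.*

## 7 Nearly Matching Lower Bounds

**Theorem 15 (Lower Bounds).** *In the parameter range of Theorem 2:*

1. *if $\mathcal L$ is non-trivial, then $N_{\mathcal L}=\Omega(1/\epsilon^2)$;*
2. *if $\mathcal L$ is non-finitary, then $N_{\mathcal L}=\Omega(T/\epsilon^2)$;*
3. *if $\mathcal L$ is non-finitary and race-free, then $N_{\mathcal L}=\Omega(1/p)$;*
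4. *if $\mathcal L$ contains a race, then $N_{\mathcal L}=\Omega(n^2/(p\epsilon^2))$.*

Parts 2 and 3 adapt gadgets of Zurek and Chen (2024) and Wagner et al. (2025). We label them by words of the automaton, in the manner of Yang et al. (2022).

For part 4, we stage the race as a gambler's-ruin walk inside one EC. At each of $\Omega(n)$ positions, one action has a relative bias of order $\epsilon/n$. These biases add up, so the learner must find most of them. The walk ends too early for the returned policy to find them by itself.

Theorems 14 and 15 prove Theorem 2, since every policy is optimal on a feasible instance of a trivial specification.

## 8 Concluding Remarks

The rate $1/p+T/\epsilon^2$ belongs to exactly the non-finitary race-free specifications. A single race forces the highest rate that any ω-regular specification has. This boundary cuts across the usual temporal hierarchy: every parity condition is cheaper to learn than $\Box a$.

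**Limitations.** We have not optimised the dependence on $|Q|$ and $k$, or the running time, and we do not treat exact feasibility. All upper bounds remain valid with a bound on $B_{\mathcal M}$ in place of $T$. For $a\,\mathsf U\,b$, the lower bound $\Omega(n^2/(p\epsilon^2))$ holds even when $B_{\mathcal M}=0$ (Appendix E). In general, however, our hard instances can have large $B_{\mathcal M}$, and we do not claim a classification for that parameter.

## A Supplementary Materials for Section 3

**Proof of Proposition 6.** The words $v,f$ matter only through the state they reach, and the set of transitions they use, from each state. These data range over a finite computable set. So do the tuples $(g_q(w))_q$. For each choice of data, (2) is an existential sentence over the reals, and is therefore decidable.

For one objective, a slip is a race exactly when $g_q\not\le g_{q'}$ and $(vf)^\omega$ is rejected from $q'$. Inclusion of deterministic parity automata is decidable in polynomial time. For each $(q,q')$, a search in $Q\times Q\times\{\text{priorities}\}$ finds the maximal priorities that admissible words $v$ and $f$ can produce from $q'$. It remains to check whether some combination of the two is rejecting. ∎

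## B Supplementary Materials for Section 4

We use the following inequality of Feige (2006, Thm. 1). If $X$ is a sum of independent $[0,1]$-valued variables, then $\Pr[X<\mathbb EX+1]\ge1/13$.

**Lemma 16.** *Consider a stopping MDP with scalar payoffs, horizon $H$ and value function $V^*$, and let $\epsilon\le1$. From $\tilde O(H/\epsilon^2)$ samples per unknown pair, one can compute $\hat V$ and a proper policy $\hat\pi$ such that, with probability at least $1-\delta$,*
$$\hat V\le V^{\hat\pi}\le V^*\le\hat V+\epsilon.$$

*Proof.* Let $U$ be the set of unknown pairs. For $z\in[0,1]^U$, let $\Phi(z)$ be the value function obtained when each $u\in U$ becomes a stop action of payoff $z(u)$. The map $\Phi$ is $1$-Lipschitz in the supremum norm.

Split the samples of $u$ into $R\ge13$ batches of size $b$, with empirical distributions $\hat P_{u,j}$. Define
$$\Psi(V)(u):=\max\Big\{0,\ (1-1/b)\min_j\hat P_{u,j}V-3/b\Big\}.$$
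Then $\Psi\circ\Phi$ is a $(1-1/b)$-contraction. Let $\hat z$ be its fixed point, put $\hat V:=\Phi(\hat z)$, and let $\hat\pi$ be an optimal proper policy for the problem defining $\Phi(\hat z)$.

*Concentration.* For $u\in U$ and $t\in\{0,1/b,\dots,1\}$, replace coordinate $u$ of $\Psi\circ\Phi$ by the constant $t$. Let $z^{u,t}$ be the resulting fixed point. Then $V^{u,t}:=\Phi(z^{u,t})$ is independent of the samples of $u$. If $|t-\hat z(u)|\le1/b$, then
$$\|z^{u,t}-\hat z\|\le\max\{1/b,\ (1-1/b)\|z^{u,t}-\hat z\|\},$$
and hence $\|V^{u,t}-\hat V\|\le1/b$.

Put $\iota:=R/13$, and let $\sigma_u$ denote standard deviation under $P_u$. By the inequalities of Bernstein and Feige,
$$P_uV-\sigma_u(V)\sqrt{2\iota/b}-\iota/b\ \le\ \min_j\hat P_{u,j}V\ \le\ P_uV+1/b$$
holds for all $u,t$ and $V=V^{u,t}$, except with probability $|U|(b+1)(R+1)e^{-\iota}$. Passing from $V^{u,t}$ to $\hat V$ changes each mean and standard deviation by at most $1/b$. With $\rho:=R/b$, we obtain
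$$P_u\hat V-\sqrt\rho\,\sigma_u(\hat V)-\rho\ \le\ \hat z(u)\ \le\ P_u\hat V.\tag{3}$$
Take $b=\lceil9RH/\epsilon^2\rceil$. Some $R=O(\log(2|U|H/(\epsilon\delta)))$ then makes the failure probability at most $\delta$.

*Pessimism.* Along a run, let $Y_t$ be $\hat V$ of the current state, or the payoff once the run has stopped. From every state, $\hat\pi$ almost surely reaches a stop action or an unknown pair. It almost surely uses unknown pairs finitely often, so it is proper. By (3), $Y_t$ is a bounded submartingale under $\hat\pi$. Hence $V^{\hat\pi}\ge\hat V$.

*Accuracy.* Now run an optimal proper policy from any state. Let $\sigma_t^2$ be the conditional variance of $Y_{t+1}$. Put $d_t:=\sqrt\rho\,\sigma_t+\rho$ at steps using an unknown pair, and $d_t:=0$ otherwise. The Bellman inequalities for $\Phi$ and (3) give $\mathbb E_tY_{t+1}\le Y_t+d_t$. Thus $V^*-\hat V$ at the starting state is at most $D:=\mathbb E\sum_td_t<\infty$.

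Since $Y_t\in[0,1]$, we also have
$$\mathbb E_t(1-Y_{t+1})^2\ge\sigma_t^2+(1-Y_t)^2-2d_t.$$
Summing gives $\mathbb E\sum_t\sigma_t^2\le1+2D$. Cauchy–Schwarz over the unknown steps yields
$$D\le\sqrt{\rho H(1+2D)}+\rho H\le\tfrac\epsilon3(1+D)+\tfrac\epsilon9,$$
so $D\le\epsilon$. ∎

**Proof of Proposition 7.** Take an $\epsilon/4$-net of the weights in $\ell_1$, of size $O(1/\epsilon)^{k+1}$. On one data set, apply Lemma 16 with accuracy $\epsilon/4$ to each net point $\lambda^j$. This gives $\pi^j$.

On a second data set, apply the lemma to each payoff coordinate in the MDP restricted to $\pi^j$ and the zero stops. The values of these problems are the coordinates of $J(\pi^j)$. This gives $\hat J^j$ with $\hat J^j\le J(\pi^j)\le\hat J^j+\frac\epsilon4\mathbf 1$. A union bound covers all calls.

Hence $\lambda^j\cdot\hat J^j\ge V_{\lambda^j}-\epsilon/2$. Both $\lambda\cdot\hat J^j$ and $V_\lambda$ are $1$-Lipschitz in $\lambda$, which proves the claim. ∎

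## C Supplementary Materials for Section 5

**Proof of Lemma 9.** Let $V'$ be the value function of $\mathcal P$. Stop actions can be realised by committing, so $V'\le V_\lambda$. Conversely, under any policy of the product, $V'$ of the current state is a bounded supermartingale. Its limit is at least $\lambda\cdot g(E)$, where $E$ is the EC traversed infinitely often. This is the weighted payoff of the run, so $V'\ge V_\lambda$. ∎

**Proof of Lemma 10.** The supports are unchanged, so the same policies are proper. We use the forest formula (Freidlin and Wentzell 1984, Ch. 6, §3). In an absorbing chain with $d$ transient states, each absorption probability is a ratio of two polynomials in the transition probabilities. Both are homogeneous of degree $d$ and have non-negative coefficients.

Here $d\le|S||Q|$. Each payoff coordinate of a proper policy therefore changes by a factor between $e^{-\epsilon/2}$ and $e^{\epsilon/2}$, and so by at most $\epsilon$. Lift a policy by committing whenever it stops with payoff $g(E)$, and playing arbitrarily after a zero stop. Lemma 9 now gives both surrogate properties. Internal steps still preserve $W$, so (1) bounds the expected number of exits by $T_{\mathcal M}$. ∎

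**Proof of Theorem 11.** Paths of $\mathcal M$ act on automaton and product states through their labels. Write $x=x_0\alpha$, where $x_0=(s_0,q_0)$ and $\alpha$ is an internal path of length $K$.

A *loop* is an internal path from $s_0$ to $s_0$ that begins with $\alpha$. Its *rank* is $|Q\gamma|$, where $\gamma$ denotes the loop. We call $\gamma$:

- *idempotent* if $q\gamma\gamma=q\gamma$ for all $q$;
- *rich* if, from every $(s_0,q)$, it traverses all transitions of some basin.

Put $j:=|Q|!$. The $j$-th power of any map $Q\to Q$ is idempotent. A concatenation of loops is rich if one factor is.

Rich loops exist. Start with $\alpha$. For each $q$ in turn, extend the path until its run from $(s_0,q)$ has entered a basin and traversed it. Finally return to $s_0$ within the MEC.

If $\gamma$ is rich and idempotent, then $x_0\gamma$ lies in a basin $E_\gamma$ of $x$, and $g_{q_0}(\gamma^\omega)=g(E_\gamma)$.

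*Claim.* For such a loop $\gamma$, every internal path $\beta$ beginning with $\alpha$, and all $\lambda,\mu$,
$$\lambda\cdot g_{q_0\beta}(\mu)\le\max\{\lambda\cdot g_{q_0\gamma\beta}(\mu),\ \lambda\cdot g(E_\gamma)\}.\tag{4}$$

To prove this, run $\alpha$ simultaneously from $q_0$ and $q_0\gamma$. Two of its $K+1$ prefixes, say $\alpha_1$ and $\alpha_1v$, lead to the same pair $(q,q')$. Thus $qv=q$ and $q'v=q'$.

Write $\gamma=\alpha_1\gamma_1$ and put $f:=\gamma_1\alpha_1$. Then
$$qf=q_0\gamma\alpha_1=q',\qquad q'f=q_0\gamma\gamma\alpha_1=q',$$
so $(q,q',v,f)$ is a slip. Since $v$ is a prefix of $f$, the runs from $q'$ on $(vf)^\omega$ and $f^\omega$ use the same transitions infinitely often. Hence
$$g_{q'}((vf)^\omega)=g_{q'}(f^\omega)=g_{q_0}(\gamma^\omega)=g(E_\gamma).$$
Write $\beta=\alpha_1\beta_1$. Inequality (2) fails for the distribution obtained by prefixing $\beta_1$ to $\mu$, and this is exactly (4).

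Next, for each basin $E$ of $x$, concatenate a loop taking $x_0$ into $E$, a rich loop, and a loop of minimal rank. Let $\gamma_E$ be the $j$-th power of the result. It is rich, idempotent and of minimal rank, and $x_0\gamma_E\in E$.

*Part 1.* Let $E,E'$ be basins of $x$. Apply (4) with $\gamma=\gamma_E$, with $\beta=\gamma_{E'}$, and with $\mu$ the trace distribution of uniform internal play from $s_0$. As $x_0\beta\in E'$ and $x_0\gamma\beta\in E$, we get $\lambda\cdot g(E')\le\lambda\cdot g(E)$ for all $\lambda$. By symmetry the payoffs are equal. Call their common value $c$.

*Part 2.* On a basin $E$ of $x$, the function $V_\lambda$ has a constant value $V_\lambda(E)\ge\lambda\cdot c$. Let $y=x_0\beta$ be internally reachable from $x$, where $\beta$ begins with $\alpha$. The states $y$ and $x_0\gamma_E\beta\in E$ lie over the same state of $\mathcal M$, so they admit the same trace distributions. Taking suprema in (4) gives $V_\lambda(y)\le V_\lambda(E)$ for every basin $E$ of $x$. Conversely, uniform internal play from $y$ almost surely reaches such a basin. So $V_\lambda(y)=\min_EV_\lambda(E)$, independently of $y$.

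*Part 3.* Define
$$F_q(\lambda,\mu):=\max\{\lambda\cdot g_q(\mu),\ \lambda\cdot c\}.$$
By (4) and part 1, $F_{q_0\beta}\le F_{q_0\gamma\beta}$ for all $\gamma,\beta$ as in the claim.

Let $y=(s,q)$ lie in the basin $E'$, and let $E$ be any basin of $x$. Put $\gamma:=\gamma_E$ and $\gamma':=\gamma_{E'}$. Since $E'$ is strongly connected, $y=x_0\beta$ for some $\beta$ beginning with $\gamma'$.

The loop $\zeta:=(\gamma'\gamma)^j$ is rich and idempotent. By minimality of rank, $\gamma\gamma'$ permutes $Q\gamma'$, so $(\gamma\gamma')^j$ fixes this set pointwise. As $\zeta$ ends with the idempotent loop $\gamma$,
$$q_0\zeta\gamma\gamma'=q_0\zeta\gamma'=q_0\gamma'(\gamma\gamma')^j=q_0\gamma'.$$
Therefore
$$F_{q_0\beta}\le F_{q_0\gamma\beta}\le F_{q_0\zeta\gamma\beta}=F_{q_0\beta}.$$
So the state $(s,\bar q):=x_0\gamma\beta\in E$ satisfies $F_{\bar q}=F_q$.

By hypothesis, $\lambda_0\cdot g_q(\mu_0)>\lambda_0\cdot c$ for some $(\lambda_0,\mu_0)$. Interpolate linearly from this pair to an arbitrary pair $(\lambda_1,\mu_1)$. For small $t$ the strict inequality persists, and $F_q=F_{\bar q}$ forces
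$$\lambda_t\cdot g_q(\mu_t)=\lambda_t\cdot g_{\bar q}(\mu_t).$$
Both sides are polynomials in $t$, so they also agree at $t=1$. Hence $g_q=g_{\bar q}$. ∎

**Proof of Lemma 12.** *Horizon.* Internal steps and jumps stay within a MEC. By (1), at most $T_{\mathcal M}$ exits occur in expectation. At most $K$ unknown internal steps occur before the first exit, and at most $K$ follow each exit before the next. This gives the horizon. Jumps are never consecutive, so it also shows that every policy stops almost surely.

*Lifting.* The lift keeps a state of $\mathcal N$ in memory and copies ordinary actions. To jump to $(y,\star)$, it plays internal actions uniformly until the tracked product state is equivalent to $y$, which happens almost surely. It then overwrites that state by $y$. Reading a letter preserves equivalence, so the remembered and true product states are always equivalent.

The payoff $c(x)$ is realised by uniform internal play, and $g(E)$ by committing. After a zero stop, the lift plays arbitrarily. Thus $J^{\mathcal M}(\pi_{\rm lift})\ge J^{\mathcal N}(\pi)$.

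*Value.* Fix $\lambda$. We give a policy of $\mathcal N$ that preserves $V_\lambda$ in expectation. At $(x,i)$ with $i<K$, choose an action attaining the maximum in the Bellman equation of the product. At $(x,K)$, stop with payoff $c(x)$ if $V_\lambda(x)=\lambda\cdot c(x)$.

Otherwise $V_\lambda(x)>\lambda\cdot c(x)$. Take a basin of $x$ and an optimal proper policy of $\mathcal P$. Basins are closed under internal actions, so this policy stops or exits at some state $y$ of the basin. By Theorem 11(2),
$$V_\lambda(y)=V_\lambda(x)>\lambda\cdot c(x).$$
Theorem 11(3) therefore allows the jump to $(y,\star)$, where we copy that stop or exit.

Under this policy, $V_\lambda$ is a bounded martingale that equals the weighted payoff on stopping. Hence $V_\lambda^{\mathcal N}\ge V_\lambda^{\mathcal M}$. ∎

## D Supplementary Materials for Section 6

**Proof of Lemma 13.** By (1), an exit lowers $W$ by at least $1$ in expectation, and never by more than $T$. It therefore strictly lowers $W$ with probability at least $1/T$. By a union bound, with probability at least $1-\delta$ we observe every internal transition, and a $W$-lowering transition of every exit. On this event, every true EC is an empirical EC.

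Conversely, take an empirical EC and consider its states of least $W$. Its pairs at these states cannot be exits. They are therefore internal, and lead to states with the same $W$. By strong connectivity, all states of the EC have this value of $W$, so all of its pairs are internal. ∎

**Proof of Theorem 14.** Step 1 costs $\tilde O(1/p+T)$ samples per pair. In the presence of a race, the multiplicative Chernoff bound gives the hypothesis of Lemma 10 from
$$O\big(n^2|Q|^2\log(2nm/\delta)/(p\epsilon^2)\big)$$
samples per pair.

Each unknown pair of a surrogate is a copy of a pair of $\mathcal M$, and there are at most $|Q|(K+1)$ copies of each. We give every copy its own samples. Step 3 then costs $\tilde O(1/\epsilon^2)$ in the finitary case and $\tilde O(T/\epsilon^2)$ otherwise. Each of the three steps fails with probability at most $\delta$.

Suppose none fails, and let $\pi$ be feasible. For every weight,
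$$\max_j\lambda\cdot(\hat J^j-J(\pi))\ge-2\epsilon.$$
By the minimax theorem, some convex combination of the $\hat J^j$ is at least $J(\pi)-2\epsilon\mathbf 1$. So the programme in step 4 is feasible, with optimum at least $J_0(\pi)-2\epsilon$. Lifting loses at most a further $\epsilon$ in each coordinate. ∎

## E Supplementary Materials for Section 7

A *hidden-pair family* has $r$ disjoint groups of $d$ state-action pairs. Each of these pairs has a default law and a special law, with $\mathrm{KL}(\text{default}\,\|\,\text{special})\le\kappa$. In instance $\theta\in\{1,\dots,d\}^r$, only pair $\theta_i$ of group $i$ is special. Nothing else depends on $\theta$.

**Lemma 17.** *Let $\theta$ be uniform. Suppose a procedure outputs numbers $z_{ij}\in[0,1]$ with $\sum_jz_{ij}\le d/2$ for each $i$, and $\mathbb E[\frac1r\sum_iz_{i\theta_i}]\ge3/5$. Then its expected number of queries to the groups is at least $rd/(4000\kappa)$.*

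*Proof.* Fix $i$ and put $L:=d/(200\kappa)$. Abort the procedure if it is about to exceed $L$ queries to group $i$. Treat abortion, non-termination and invalid output as output $0$.

Let $\mathbb P_j$ be the law of this truncated procedure given $\theta_i=j$. Let $\mathbb P_0$ be its law when group $i$ has no special pair. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\kappa\,\mathbb E_0N_{ij}$, where $N_{ij}$ counts queries to pair $j$ of group $i$. By the inequalities of Pinsker and Jensen,
$$\frac1d\sum_j\mathbb E_jz_{ij}\le\frac12+\sqrt{\frac{\kappa L}{2d}}=\frac{11}{20}.$$
For the original procedure, Markov's inequality now gives $\mathbb Ez_{i\theta_i}\le11/20+\sum_j\mathbb EN_{ij}/L$. Averaging over $i$ yields $\sum_{i,j}\mathbb EN_{ij}\ge rL/20$. ∎

**Proof of Theorem 15.** In each family below, the instances are isomorphic. For a given weight $\lambda$, they therefore share a $\lambda$-optimal payoff vector $J^*$. Set $\vartheta_i:=J_i^*$ for $i\ge1$. All instances are then feasible, and an $\epsilon$-optimal policy satisfies $J(\pi)\ge J^*-\epsilon\mathbf 1$. Hence $\lambda\cdot J(\pi)\ge V_\lambda-\epsilon$, and it suffices to consider the scalar payoff $\lambda\cdot g$.

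To *spell* a word means to follow a path carrying that word, through fresh states with a single deterministic action. A lasso is spelled by a path into a cycle. Each construction has $O(r)$ states, so we may take $r=\Omega(n)$. Given a state $q$ on a cycle, $u$ denotes a non-empty word with $q_{\rm in}u=q$.

*Parts 1 and 2.* If $\mathcal L$ is non-finitary, there are a cycle $qv=q$, a coordinate vector $\lambda$, and lassos $w^\pm$ with $\lambda\cdot g_q(w^+)=1$ and $\lambda\cdot g_q(w^-)=0$.

Start uniformly in one of $r$ copies of the following gadget. Spell $u$ and arrive at a hub with $m$ actions. Each action spells $v$ and returns with probability $1-\xi$. It spells each of $w^\pm$ with probability $\xi/2$. The special action changes these last two probabilities to $\xi(\frac12\pm5\epsilon)$.

Take $\xi=2|v|/T$. Then $T_{\mathcal M}\le T/2+O(1)\le T$, $p_{\mathcal M}=1$, and $\kappa=100\xi\epsilon^2$ is valid for $\epsilon\le1/20$.

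Let $z_{ij}$ be the probability that the returned policy, started in copy $i$, leaves the hub for good by action $j$. It can be computed without knowing $\theta$. The policy has value
$$\tfrac12+5\epsilon\cdot\tfrac1r\textstyle\sum_iz_{i\theta_i},$$
whilst the optimum is $\frac12+5\epsilon$. So the average of the $z_{i\theta_i}$ is at least $4/5$ with probability at least $3/4$. Lemma 17 gives $\Omega(nmT/\epsilon^2)$ queries.

For part 1, take $q=q_{\rm in}$ and $\xi=1$, and start at the hubs.

*Part 3.* We first find a cycle $qv=q$, a coordinate vector $\lambda$ and a lasso $w$ with
$$\lambda\cdot g_q(v^\omega)=0,\qquad\lambda\cdot g_q(w)=1.\tag{5}$$
Suppose there are none, and take $q,v,\lambda,w^\pm$ from part 2. Then $\lambda\cdot g_q(v^\omega)=1$. By unrolling, write $w^-=w_1w_2^\omega$ with $qw_1w_2=qw_1$. Since (5) fails for this cycle, $\lambda\cdot g_{qw_1}$ is identically zero. The same then holds at every state reachable from $qw_1$.

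With $j=|Q|!$, put $\bar v:=v^j$, $f:=(w_1\bar v)^j$ and $q':=qf$. Both words act idempotently, and $f$ ends with $\bar v$. So $(q,q',\bar v,f)$ is a slip. The continuation $v^\omega$ makes it a race, a contradiction.

Now take $q,v,\lambda,w$ as in (5), and start uniformly in one of $r$ gadgets. In each, an initial choice between two actions spells $u$ and leads to one of two hubs. Each hub has $m$ actions, which spell $v$ and return. Each hub also has a gate state, from which one action spells $v$ back to the hub and another spells $w$. The $2m$ hub pairs form a group. The special pair spells $v$ as usual, but with probability $p$ it ends at the gate.

Here $p_{\mathcal M}=p$, $T_{\mathcal M}=O(1)$ and $\kappa=-\log(1-p)\le2p$. The hub with the special pair has value $1$, and the other has value $0$. Let $z_{ij}$ be the probability that the returned policy, started in copy $i$, chooses the hub of pair $j$. Then $\sum_jz_{ij}=m=d/2$. For $\epsilon\le1/5$, Lemma 17 gives $\Omega(nm/p)$ queries.

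*Part 4.* Fix a race, with $\mu$ finitely supported on lassos. Let $a^+$ and $a^-$ be the left and right sides of (2), and put
$$\Gamma:=a^+-a^-,\qquad D:=20r,\qquad\eta:=\frac{16800\,\epsilon}{\Gamma r},\qquad\tau:=\frac D{140p}.$$
For small $\epsilon$ we have $\eta r\le1$.

The MDP spells $u$ and arrives at position $0$ of $\{-D,\dots,D\}$. It then behaves as follows.

- An interior position moves up or down with probability $p$ each, and otherwise stays. Every such step spells $v$.
- Positions $1,\dots,r$ have $m$ actions, which form the groups. The special action raises the upward probability to $p(1+\eta)$, at the expense of staying.
- At $\pm D$, one action spells $f$ and returns to $0$.
- At $D$, a second action spells a lasso drawn from $\mu$.

The walk lies in a single EC, so $T_{\mathcal M}=O(1)$. Since $1-3p\ge p$, we have $p_{\mathcal M}\ge p$. Bounding KL by the $\chi^2$ divergence shows that $\kappa=2p\eta^2$ is valid.

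Before the first $f$, the automaton is in $q$ at every position. Afterwards it is in $q'$. A run that never leaves the walk almost surely spells both $v$ and $f$ infinitely often, and earns $g_{q'}((vf)^\omega)$. So the optimal value after the first $f$ is $a^-$. Every policy therefore has value at most
$$a^-+\Gamma\cdot\Pr[\text{hit $D$ before $-D$}],$$
with equality if it continues optimally from the first endpoint. From now on, we stop the walk at that endpoint.

*Good policies make few mistakes.* Let $h(i)$ be the probability of hitting $D$ first when special actions are always played, and put $\Delta_i:=h(i+1)-h(i)$. Then $(1+\eta)\Delta_i=\Delta_{i-1}$ for $1\le i\le r$, and $\Delta_i=\Delta_{i-1}$ elsewhere. The $2D$ increments sum to $1$ and lie within a factor $(1+\eta)^r\le e$ of one another. Thus $\Delta_i\ge1/(6D)$.

Call a default action at a position $1\le i\le r$ a *mistake*. A mistake lowers the expectation of $h$ by $p\eta\Delta_i$, and all other steps preserve it. By optional stopping, an $\epsilon$-optimal policy makes at most
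$$\frac{6D\epsilon}{\Gamma p\eta}=\frac{r\tau}{20}\tag{6}$$
mistakes in expectation.

*Positions are visited often.* Under any policy, the position is a submartingale and $h$ is a supermartingale. For $1\le i\le r$, optional stopping gives the following bounds.

- Position $i$ is visited with probability at least $D/(D+r)=20/21$.
- From $i-1$, the walk hits $-D$ before $i$ with probability at most $1/D$.
- From $i+1$, it hits $D$ before $i$ with probability at least $1/D$ and at most $e/(D-r)\le3/D$.

Each step at $i$ is therefore the last one there with conditional probability between $p/D$ and $7p/D$. The number $X_i$ of steps at $i$ satisfies
$$\mathbb EX_i\le\frac Dp,\qquad\Pr[X_i\le\tau]\le\frac1{21}+\frac{7p\tau}D\le\frac1{10}.\tag{7}$$

*Decoding.* Run the learner, and then simulate one walk of its policy with the generative model. At each position $1\le i\le r$, guess the action played most often, and let $z_{ij}$ be the indicator of that guess.

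A wrong guess with $X_i>\tau$ entails at least $\tau/2$ mistakes at $i$. By (6) and (7), an $\epsilon$-optimal policy produces at most $r/10+r/10$ wrong guesses in expectation. The overall expected fraction of correct guesses is thus at least $\frac34\cdot\frac45=\frac35$. Lemma 17 requires
$$\frac{rm}{8000p\eta^2}=\Omega\Big(\frac{r^3m}{p\epsilon^2}\Big)$$
queries to the groups. By (7), the simulated walk contributes at most $20r^2/p$ of them, which is less than half for small $\epsilon$. The learner makes the rest. Dividing by $nm$ proves part 4. ∎

**Until with Zero Transient Time.** For the single objective $a\,\mathsf U\,b$, start the walk at $0$ and omit the second action at $D$. Label interior steps by $\{a\}$, the return from $-D$ by $\emptyset$, and the return from $D$ by $\{b\}$. The value of a policy is then its probability of hitting $D$ first, so the proof of part 4 applies with $\Gamma=1$. Every deterministic stationary policy induces an irreducible chain, and hence $B_{\mathcal M}=0$.
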